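\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[ruled]{algorithm2e}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Gap}{\mathrm{Gap}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Reward Guidance Saves Exponentially Many Teacher Queries:\\
Distilling One Log-Linear Student under a Linear Teacher $Q$-Function}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Preference-based knowledge distillation (PbKD) trains a small language model from two signals: the teacher's token probabilities and pairwise preference labels. We determine how much of each is needed in the worst case. We assume that the teacher's $Q$-function is linear in $d$ bounded features and that labels follow the Bradley--Terry--Luce model. The learner must return one log-linear policy over the same features that, with probability $2/3$, falls short of the teacher's value by at most $\epsilon$. With both signals, $O(\epsilon^{-2})$ white-box queries and $O(\epsilon^{-2})$ labels suffice, for every dimension and response length. With fewer than $c\epsilon^{-2}$ labels, a matching student still exists, but on long enough responses finding it takes $\exp(\widetilde\Theta(\min\{d,\epsilon^{-2}\}))$ white-box queries. This covers methods that declare the teacher the winner of every comparison. Without white-box queries, exponentially many teacher responses or labels are needed, even if exact returns are revealed. When the dimension and response length are large, $q$ white-box queries and $m$ labels suffice exactly when both $q$ and $m+\log q$ are at least of order $\epsilon^{-2}$, up to one logarithmic factor on $\log q$.
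\end{abstract}

\section{Introduction}

Knowledge distillation (KD) \cite{hinton} replaces a large language model by a smaller one. A black-box method sees only the responses that the teacher writes \cite{kimrush}. A white-box method can also read the teacher's next-token probabilities on responses written by the student \cite{gkd}.

Two difficulties arise in both settings: the student may be unable to represent the teacher, and the teacher may be suboptimal. Jia \cite{jia25} addresses them with preference-based knowledge distillation \textbf{(PbKD)}, in which an adversarial reward model is constrained by preference data. The white-box version, moment-matching PbKD, uses a linear $Q$-function as the adversary. In experiments it outperforms moment matching without preferences \cite{jia24}.

Existing theory does not explain why preferences should help here. If the teacher's $Q$-function is realizable, its value can be matched efficiently with no reward feedback, by learning a separate decision rule for each time step \cite{viano}. The online algorithm of \cite{jia25} also collects no new judgments, since it records the teacher as the winner of every new comparison. One might conclude that preferences are dispensable when the aim is only to match the teacher.

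We show that this conclusion fails by an exponential margin once the output has to be a single model from the student class. Throughout, the teacher's $Q$-function is linear in $d$ bounded features, the student is log-linear in the same features, and labels follow the Bradley--Terry--Luce (BTL) model. The teacher is otherwise arbitrary. The goal is to come within $\epsilon$ of the teacher's value with probability $2/3$. In this setting a single student matches the teacher for all linear $Q$-functions simultaneously, however poorly it fits the teacher's distribution. Table~\ref{tab} gives the worst-case cost of finding a student that matches the teacher for the true one.

\begin{table}[h]
\centering\small
\caption{Worst-case cost of matching the teacher under Assumptions~\ref{as:lin} and~\ref{as:bd}. Here $H$ is the response length and $d_*=\min\{d,\epsilon^{-2}\}$. The lower bounds assume that $d$ is large and $\epsilon$ is small. Row 2 also needs $H\ge Cd_*$, and row 4 needs $H\ge C\log(d/\epsilon)$.}
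\label{tab}
\begin{tabular}{lll}
\toprule
Setting & Cost & Theorems\\
\midrule
$C\epsilon^{-2}$ labels & $O(\epsilon^{-2})$ white-box queries & \ref{thm:both}\\
At most $c\epsilon^{-2}$ labels & $\exp(\widetilde\Theta(d_*))$ white-box queries & \ref{thm:search}, \ref{thm:brouwer}\\
No white-box queries & $\exp(\Omega(\min\{d,H\}))$ responses or labels & \ref{thm:needle}\\
Polynomially many responses and labels & $\widetilde\Theta(d_*)$ white-box queries & \ref{thm:both}, \ref{thm:needle}, \ref{thm:cut}\\
\bottomrule
\end{tabular}
\end{table}

Thus each signal alone is exponentially expensive, while the two together have a cost that depends on neither the dimension nor the response length. Corollary~\ref{cor:law} states the joint law. For large $d$ and $H$, a learner with $q$ white-box queries and $m$ labels needs
\[
q\gtrsim\epsilon^{-2}\qquad\text{and}\qquad m+\log q\gtrsim\epsilon^{-2},
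\]
and these conditions are sufficient up to one logarithmic factor on $\log q$. In the second condition, one label counts as much as doubling the number of teacher queries.

\section{Related Work}

\noindent\textbf{Black-Box Knowledge Distillation.}
Joshi et al.\ \cite{joshi} match a demonstrator from its responses when the reward of a complete response lies in a small class. A small class of $Q$-functions is not enough: Viano et al.\ \cite{viano} prove a lower bound for offline imitation without reward feedback. Separately, reinforcement learning with a linear optimal $Q$-function can take exponentially many samples \cite{weisz,wwk}. Theorem~\ref{thm:needle} gives an exponential bound for a learner that has both resources, namely teacher responses and exact returns. Like those constructions, it hides the parameter from all but exponentially few trajectories.

\smallskip\noindent\textbf{White-Box Knowledge Distillation.}
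Matching $Q$-function moments on the student's own states is due to Swamy et al.\ \cite{swamy} and was applied to language models in \cite{jia24}. The closest guarantee is that of Viano et al.\ \cite{viano}. It covers general $Q$-classes and stochastic transitions, uses no rewards, and builds its policy one time step at a time. Theorem~\ref{thm:brouwer} shows that no algorithm has a comparable guarantee when one parameter vector must serve all time steps. Zhang et al.\ \cite{zhang26} study other benefits of on-policy access under misspecification.

\smallskip\noindent\textbf{Preference-based Knowledge Distillation.}
Treating the teacher's response as preferred is a common shortcut \cite{plad,jia25}. The guarantees in \cite{jia25} are upper bounds for labels drawn from the BTL model, and none is given for the moment-matching variant. Amortila et al.\ \cite{amortila} combine numerical rewards with expert queries, assuming linear values and resets. They show that $\widetilde O(d)$ expert queries suffice and $\widetilde\Omega(\sqrt d)$ are necessary. Theorem~\ref{thm:cut} adapts their idea of querying the expert only after a detected failure. Our feedback model differs from theirs, and in it the bounds match up to logarithms. Neither work shows that reward feedback is necessary for matching the teacher.

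\smallskip\noindent\textbf{Fixed Points in Learning.}
Cheng et al.\ \cite{cheng} relate online imitation to equilibrium problems. Finding a stable model in performative prediction is as hard as finding a Brouwer fixed point \cite{anagnostides}, whereas stable mixtures are easy to find \cite{farina}. These results concern stability of training. Ours concern the value of the output, however it is computed, and quantify the reward feedback that removes the difficulty. Our hard map uses the hidden path of Hirsch et al.\ \cite{hpv}, in the Euclidean form introduced by Rubinstein \cite{rubinstein}, and the random-vector argument of Nemirovski and Yudin \cite{ny}. We give a self-contained construction.

\section{Problem Formulation}

We model generation as an undiscounted episodic MDP with deterministic transitions. A prompt $x$ is drawn from $d_0$, and tokens come from a finite vocabulary $\A$ with $|\A|\ge2$. The state after $h$ tokens is $s_h=(x,a_0,\dots,a_{h-1})$. A response $\tau=s_H$ has return $R(\tau)=\sum_{h=0}^{H-1}r^*(s_h,a_h)$, and a policy has value $J(\pi)=\E_\pi R(\tau)$. The teacher is $\pi_E$, and
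\[
\Gap(\pi)=J(\pi_E)-J(\pi).
\]
The learner knows the \emph{environment}, which consists of $d_0$, $\A$, $H$ and a feature map $\phi(s,a)\in\R^d$. It does not know $\pi_E$ or $r^*$. We write $\phi(s,\pi)=\sum_a\pi(a\mid s)\phi(s,a)$, $u_+=\max\{u,0\}$ and $u_-=(-u)_+$. Unmarked norms are Euclidean, $\epsilon\in(0,1)$, and $c,C$ denote positive absolute constants.

\begin{assumption}[\bf Linear Teacher $Q$-Function]\label{as:lin}
There is $\theta^*$ with $\|\theta^*\|\le1$ such that $Q^{\pi_E}_{r^*}(s,a)=\ip{\theta^*}{\phi(s,a)}$ for all $(s,a)$.
\end{assumption}

\begin{assumption}[\bf Boundedness]\label{as:bd}
For every response and all alternative tokens $a'_0,\dots,a'_{H-1}$,
$\big\|\sum_{h}\big(\phi(s_h,a'_h)-\phi(s_h,a_h)\big)\big\|\le1$.
\end{assumption}

The student class consists of the policies $\pi_w(a\mid s)\propto\exp\ip{w}{\phi(s,a)}$ with $w\in\R^d$. It need not contain a good approximation of $\pi_E$.

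\smallskip\noindent\textbf{Teacher Access and Preference Learning.}
The learner may use three operations, adaptively and in any order.
\begin{itemize}
\item In a \emph{white-box query}, it chooses a prompt and builds a response token by token, seeing $\pi_E(\cdot\mid s_h)$ at each prefix. This includes scoring a student response with one forward pass.
\item In a \emph{black-box query}, it chooses a prompt and receives a response sampled from $\pi_E$. Our lower bounds also let it see the teacher's probabilities along that response.
\item To obtain a \emph{label}, it chooses two responses $\tau,\tau'$ to one prompt and receives a bit with mean $\sigma(R(\tau)-R(\tau'))$, where $\sigma(u)=1/(1+e^{-u})$. Each label uses fresh randomness, also when a pair is repeated.
\end{itemize}
A label that always names the teacher as the winner can be produced by the learner itself, so it does not count as a label.

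\begin{definition}[\bf Matching]
A learner \emph{$\epsilon$-matches} in an environment if, for every teacher and reward satisfying Assumption~\ref{as:lin}, it returns $\hat w$ with $\Gap(\pi_{\hat w})\le\epsilon$ with probability at least $2/3$.
\end{definition}

\noindent\textbf{Moment Matching.}
Define
\[
\psi(\tau)=\sum_{h=0}^{H-1}\big(\phi(s_h,\pi_E)-\phi(s_h,a_h)\big),\qquad
\Psi(w)=\E_{\pi_w}\psi(\tau),\qquad \Lambda=H\ln|\A|.
\]
One white-box query reveals $\psi(\tau)$. Averaging Assumption~\ref{as:bd} over the alternative tokens gives $\|\psi(\tau)\|\le1$. The next statement is the pathwise form of the performance difference lemma \cite{kl}. Its converse uses the induced reward of \cite{jia25}.

\begin{proposition}[\bf Performance Difference]\label{pro:pdl}
Under Assumption~\ref{as:lin},
\[
R(\tau)=\ip{\theta^*}{\phi(s_0,\pi_E)}-\ip{\theta^*}{\psi(\tau)},\qquad
\Gap(\pi_w)=\ip{\theta^*}{\Psi(w)}.
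\]
Conversely, for every teacher and every $\|\theta^*\|\le1$, some reward satisfies Assumption~\ref{as:lin}.
\end{proposition}

Without preference constraints, the moment-matching objective is therefore $\max_{\|\theta\|\le1}\ip{\theta}{\Psi(w)}=\|\Psi(w)\|$. Its infimum is zero for every teacher.

\begin{proposition}[\bf A Matching Student Exists]\label{pro:exist}
Let $U\subseteq\R^d$ be a subspace with orthogonal projection $P_U$, and let $\rho>0$. Some $w\in U$ with $\|w\|\le\rho$ satisfies $\|P_U\Psi(w)\|\le\Lambda/\rho$. In particular, $\inf_w\|\Psi(w)\|=0$.
\end{proposition}

It follows that $\sup_wJ(\pi_w)\ge J(\pi_E)$. Our lower bounds therefore also apply to suboptimality against the best student, which is the criterion in \cite{jia25}. We consider three settings:
\begin{enumerate}
\item white-box queries with labels \textbf{(Section~\ref{sec:both})};
\item white-box queries with few or no labels \textbf{(Section~\ref{sec:nolabel})};
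\item labels with few or no white-box queries \textbf{(Section~\ref{sec:black})}.
\end{enumerate}
All proofs are in the Appendix.

\section{Moment Matching with Preferences}\label{sec:both}

\subsection{Algorithm}

Algorithm~\ref{alg:both} first runs on-policy moment matching. By a standard approachability argument \cite{blackwell}, the resulting checkpoints match the teacher on average. It then uses labels to select one checkpoint that is nearly as good as the average.

Selecting an iterate by validation goes back to DAgger \cite{dagger}, but evaluating every checkpoint separately would cost order $\epsilon^{-4}$ labels. We use a random-walk test of the kind used to find a biased coin \cite{ck}. Since win rates are nonlinear in returns, the walk is driven by a subroutine $\textsc{Coin}(\tau,\tau')$. It uses $O(1)$ labels in expectation and returns a sign with mean $(R(\tau)-R(\tau'))/20$ (Lemma~\ref{lem:coin}).

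\begin{algorithm}[h]
\caption{Moment matching with preference-based selection}\label{alg:both}
\KwIn{Integers $T\ge1$ and $L\ge2$.}
Set $w_1=0$\;
\For{$t=1,\dots,T$}{
Sample $\tau_t\sim\pi_{w_t}$, query the teacher on it, and set $w_{t+1}=w_t+2\Lambda\psi(\tau_t)$\;}
\Repeat{$S=L$}{
Draw $t$ uniformly from $[T]$ and set $S=1$\;
\While{$0<S<L$}{
Draw $x\sim d_0$, a uniform $t'\in[T]$, and responses $\tau\sim\pi_{w_t}$, $\tau'\sim\pi_{w_{t'}}$ to $x$\;
Set $S\leftarrow S+\textsc{Coin}(\tau,\tau')$\;}}
\KwOut{The accepted checkpoint $\hat w=w_t$.}
\end{algorithm}

\subsection{Learning Guarantee}

\begin{theorem}[\bf Both Signals]\label{thm:both}
Under Assumptions~\ref{as:lin} and~\ref{as:bd}, Algorithm~\ref{alg:both} makes $T$ white-box queries, uses at most $28000L^2$ labels in expectation, and satisfies
\[
\E\big[\Gap(\pi_{\hat w})_+\big]\le\frac{2.5}{\sqrt T}+\frac{60}{L-1}.
\]
Consequently, a learner $\epsilon$-matches with $O(\epsilon^{-2})$ white-box queries, $O(\epsilon^{-2})$ labels and $O(\epsilon^{-2})$ student responses. Each response costs $O(H|\A|d)$ arithmetic operations.
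\end{theorem}

\begin{remark}[\bf When Labels Can Be Skipped]\label{rem:skip}
The proof shows that a uniformly random checkpoint has expected gap at most $2.5/\sqrt T$. If the teacher is within $\Delta$ of optimal, every gap is at least $-\Delta$, so that checkpoint has $\E[\Gap_+]\le2.5/\sqrt T+\Delta$. Labels are thus unnecessary for a nearly optimal teacher. For a suboptimal teacher, the average can be small because some checkpoints are better than the teacher while others are worse.
\end{remark}

\section{Moment Matching without Preferences}\label{sec:nolabel}

\subsection{Algorithm}

Without labels, one can search exhaustively for the student in Proposition~\ref{pro:exist}. Algorithm~\ref{alg:search} restricts the search to subspaces of dimension $O(\epsilon^{-2})$. It finds students whose moment errors are nearly orthogonal, so a fixed $\theta^*$ can be correlated with only a few of them.

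\begin{algorithm}[h]
\caption{Label-free search}\label{alg:search}
\KwIn{Accuracy $\epsilon$ and sample size $n_0$.}
Set $\eta=\epsilon/8$, $K=\lceil24/\epsilon^2\rceil$ and $U=\{0\}$\;
\For{$k=1,\dots,K$}{
Take a smallest $\eta$-net of $\{w\in U:\|w\|\le\Lambda/\eta\}$\;
At each net point $w$, let $\hat\Psi(w)$ average $\psi$ over $n_0$ responses from $\pi_w$\;
Let $w_k$ minimize $\|P_U\hat\Psi(w)\|$ over the net, and set $v_k=(I-P_U)\hat\Psi(w_k)$\;
If $v_k=0$, stop and return $w_k$; otherwise add $v_k$ to the span $U$\;}
\KwOut{$w_k$ for a uniformly random $k\in[K]$.}
\end{algorithm}

\subsection{Learning Guarantee}

\begin{theorem}[\bf Upper Bound without Labels]\label{thm:search}
Under Assumptions~\ref{as:lin} and~\ref{as:bd}, for a suitable $n_0$, Algorithm~\ref{alg:search} $\epsilon$-matches with no labels and at most
$\exp\big(C\min\{d,\epsilon^{-2}\}\ln(H|\A|/\epsilon)\big)$
white-box queries.
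\end{theorem}

Our main lower bound shows that this exponential cost is unavoidable, and that it persists until the number of labels reaches the order used in Theorem~\ref{thm:both}.

\begin{theorem}[\bf Lower Bound with Few Labels]\label{thm:brouwer}
For every $q\ge0$ and every integer $d\ge C\ln(q+2)$, there is an environment with one prompt, two tokens and $H=O(d)$ that satisfies Assumption~\ref{as:bd} and has the following property. Let a learner use at most $q$ white-box queries, at most $m$ labels and any number of black-box queries, and return a student $\pi_{\hat w}$. Then for some teacher and reward satisfying Assumption~\ref{as:lin},
\[
\Prob\Big(\Gap(\pi_{\hat w})>\frac{c}{\sqrt{d+m}}\Big)\ge0.4 .
\]
\end{theorem}

In the hard instance, a student is a vector $p$ of token frequencies. The teacher estimates $p$ from the prefix and responds with frequencies $F(p)$. A small moment error then requires an approximate fixed point of $F$, and all such points lie at the end of a long hidden path. Any other student has a moment error of constant length. Whether that error helps or hurts depends on $\theta^*$, which the teacher's probabilities do not reveal.

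\begin{remark}[\bf Query Complexity]
Adding unused coordinates and tokens with zero features does not change the instance. We may therefore apply the theorem in dimension $\lfloor\min\{d,c\epsilon^{-2}\}\rfloor$, which gives the lower bound in row 2 of Table~\ref{tab}. The case $m=0$ includes on-policy KL distillation, adversarial moment matching, and PbKD run only with labels that always favor the teacher, whenever they return one log-linear student.
\end{remark}

\section{Preferences with Few White-Box Queries}\label{sec:black}

\subsection{Algorithm}

When black-box responses and labels are cheap, they can detect a bad student response before a white-box query is spent on it. Algorithm~\ref{alg:cut} uses each such query to cut a set of candidate parameters through its centroid.

\begin{algorithm}[h]
\caption{Querying only detected failures}\label{alg:cut}
\KwIn{Accuracy $\epsilon$, inverse temperature $\beta$, and integers $k_0,n_1,n_2$.}
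Set $\Theta=\{\theta:\|\theta\|\le2\}$\;
\For{$k=1,\dots,k_0$}{
Let $\theta_k$ be the centroid of $\Theta$, and sample $n_1$ responses from $\pi_{\beta\theta_k}$\;
For each such $\tau$, let $\hat G(\tau)$ average $20\,\textsc{Coin}(\tau',\tau)$ over $n_2$ teacher responses $\tau'$ to its prompt\;
If every $\hat G(\tau)\le\epsilon/2$, stop and return $\beta\theta_k$\;
Otherwise query the teacher on one $\tau$ with $\hat G(\tau)>\epsilon/2$, and set
$\Theta\leftarrow\Theta\cap\{\theta:\ip{\theta-\theta_k}{\psi(\tau)}\ge0\}$\;}
\KwOut{$\beta\theta_{k_0}$, if no earlier round has stopped.}
\end{algorithm}

\subsection{Learning Guarantee}

We first show that white-box queries cannot be replaced by the other two operations. The bound allows exact evaluations of $R(\tau)$, two of which simulate a label.

\begin{theorem}[\bf Lower Bound with Few White-Box Queries]\label{thm:needle}
For all integers $q,n\ge0$, there is an environment with two tokens, $H=O(\ln(n+2))$ and $d=O((q+1)\ln(n+2))$ that satisfies Assumption~\ref{as:bd} and has the following property. Let a learner use at most $q$ white-box queries, and at most $n$ black-box queries and exact evaluations of $R$ in total. Let it return any policy $\hat\pi$, log-linear or not. Then for some teacher and reward satisfying Assumption~\ref{as:lin},
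\[
\Prob\Big(\Gap(\hat\pi)>\frac1{320\sqrt{q+1}}\Big)\ge0.9 .
\]
\end{theorem}

\begin{theorem}[\bf Upper Bound with Few White-Box Queries]\label{thm:cut}
Under Assumptions~\ref{as:lin} and~\ref{as:bd}, with suitable inputs and a cap on labels, Algorithm~\ref{alg:cut} $\epsilon$-matches using $\lceil3d\ln(8/\epsilon)\rceil$ white-box queries and $\widetilde O(d/\epsilon^3)$ black-box queries and labels.
\end{theorem}

\begin{remark}[\bf Query Complexity]
Taking $q=0$ in Theorem~\ref{thm:needle} gives row 3 of Table~\ref{tab}. In general, if $d,H\ge C\ln(n+2)$, then $\epsilon$-matching requires $q+1\ge c\min\{\epsilon^{-2},d/\ln(n+2)\}$. Theorems~\ref{thm:both} and~\ref{thm:cut} attain this up to logarithms, which gives row 4.
\end{remark}

\begin{corollary}[\bf Joint Law]\label{cor:law}
Let $\epsilon\le c$. Consider learners with $q$ white-box queries, $m$ labels and $n$ black-box queries, in environments satisfying Assumption~\ref{as:bd}.
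\begin{enumerate}
\item $\epsilon$-matching is possible in every such environment if
\[
q\ge C\epsilon^{-2}\qquad\text{and}\qquad m+\frac{\ln q}{\ln(H|\A|/\epsilon)}\ge C\epsilon^{-2}.
\]
\item $\epsilon$-matching is impossible in some such environment with two tokens and $d,H\le C\epsilon^{-2}\ln(n+m+2)$ if
\[
q\le c\epsilon^{-2}\qquad\text{or}\qquad m+\ln(q+2)\le c\epsilon^{-2}.
\]
\end{enumerate}
\end{corollary}

\section{Conclusion}

For a linear teacher $Q$-function and a log-linear student, teacher probabilities and preferences have different roles. White-box queries produce checkpoints that match the teacher on average, and preferences identify one that does so by itself. Order $\epsilon^{-2}$ of each is enough, and removing either makes the worst-case cost exponential.

\smallskip\noindent\textbf{Limitations.}
(1) \emph{Output class}: Theorem~\ref{thm:brouwer} concerns one student from the given class. It does not apply to ensembles, to models with separate parameters at each position, or to the signed expected gap (Remark~\ref{rem:skip}).
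(2) \emph{Access}: the hard teachers are artificial and have long descriptions. The learner queries their probabilities and cannot inspect their weights.
(3) \emph{Benchmark}: the upper bounds compete with the teacher, which may be worse than the best student.
(4) \emph{Tightness}: the label-free bounds differ by a factor $\ln(H|\A|/\epsilon)$ in the exponent. The constants are large, and we report no experiments.

\begin{thebibliography}{99}\small
\bibitem{gkd} R. Agarwal et al. On-policy distillation of language models: Learning from self-generated mistakes. \emph{ICLR}, 2024.
\bibitem{amortila} P. Amortila, N. Jiang, D. Madeka, and D. P. Foster. A few expert queries suffices for sample-efficient RL with resets and linear value approximation. \emph{NeurIPS}, 2022.
\bibitem{anagnostides} I. Anagnostides, R. Chauhan, I. Panageas, T. Sandholm, and J. Yan. On the computational complexity of performative prediction. arXiv:2601.20180, 2026.
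\bibitem{blackwell} D. Blackwell. An analog of the minimax theorem for vector payoffs. \emph{Pacific J. Math.}, 1956.
\bibitem{ck} K. Chandrasekaran and R. Karp. Finding a most biased coin with fewest flips. \emph{COLT}, 2014.
\bibitem{cheng} C.-A. Cheng, J. Lee, K. Goldberg, and B. Boots. Online learning with continuous variations: Dynamic regret and reductions. \emph{AISTATS}, 2020.
\bibitem{farina} G. Farina and J. C. Perdomo. The stability of online algorithms in performative prediction. arXiv:2602.24207, 2026.
\bibitem{grunbaum} B. Gr\"unbaum. Partitions of mass-distributions and of convex bodies by hyperplanes. \emph{Pacific J. Math.}, 1960.
\bibitem{hinton} G. Hinton, O. Vinyals, and J. Dean. Distilling the knowledge in a neural network. arXiv:1503.02531, 2015.
\bibitem{hpv} M. Hirsch, C. Papadimitriou, and S. Vavasis. Exponential lower bounds for finding Brouwer fix points. \emph{J. Complexity}, 1989.
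\bibitem{huber} M. Huber. Nearly optimal Bernoulli factories for linear functions. \emph{Combin. Probab. Comput.}, 2016.
\bibitem{jia24} C. Jia. Adversarial moment-matching distillation of large language models. \emph{NeurIPS}, 2024.
\bibitem{jia25} C. Jia. Online knowledge distillation with reward guidance. arXiv:2505.18952, 2025.
\bibitem{joshi} N. Joshi, G. Li, S. Bhandari, S. P. Kasiviswanathan, C. Ma, and N. Srebro. Learning to answer from correct demonstrations. arXiv:2510.15464, 2025.
\bibitem{kl} S. Kakade and J. Langford. Approximately optimal approximate reinforcement learning. \emph{ICML}, 2002.
\bibitem{kimrush} Y. Kim and A. Rush. Sequence-level knowledge distillation. \emph{EMNLP}, 2016.
\bibitem{ny} A. Nemirovski and D. Yudin. \emph{Problem Complexity and Method Efficiency in Optimization}. Wiley, 1983.
\bibitem{dagger} S. Ross, G. Gordon, and J. A. Bagnell. A reduction of imitation learning and structured prediction to no-regret online learning. \emph{AISTATS}, 2011.
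\bibitem{rubinstein} A. Rubinstein. Settling the complexity of computing approximate two-player Nash equilibria. \emph{FOCS}, 2016.
\bibitem{swamy} G. Swamy, S. Choudhury, J. A. Bagnell, and Z. S. Wu. Of moments and matching: A game-theoretic framework for closing the imitation gap. \emph{ICML}, 2021.
\bibitem{viano} L. Viano, A. Moulin, A. Huang, V. Cevher, P. Amortila, and D. J. Foster. When does on-policy interaction help? Representational tradeoffs in value-based imitation learning. arXiv:2607.29617, 2026.
\bibitem{wwk} Y. Wang, R. Wang, and S. Kakade. An exponential lower bound for linearly-realizable MDPs with constant suboptimality gap. \emph{NeurIPS}, 2021.
\bibitem{weisz} G. Weisz, P. Amortila, and C. Szepesv\'ari. Exponential lower bounds for planning in MDPs with linearly-realizable optimal action-value functions. \emph{ALT}, 2021.
\bibitem{zhang26} H. Zhang, J. Gai, J. Kim, B. Liu, and A. Risteski. When does online imitation learning help in LLM post-training? The role of (non-)realizability beyond horizon. arXiv:2606.30445, 2026.
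\bibitem{plad} R. Zhang et al. PLaD: Preference-based large language model distillation with pseudo-preference pairs. \emph{Findings of ACL}, 2024.
\end{thebibliography}

\appendix
\section*{Appendix}

\section{Supporting Lemmas}

\subsection{The Moment Map}

\begin{proof}[Proof of Proposition~\ref{pro:pdl}]
Put $\phi(s_H,\pi_E)=0$. The Bellman equation says that Assumption~\ref{as:lin} holds exactly when
\[
r^*(s_h,a_h)=\ip{\theta^*}{\phi(s_h,a_h)-\phi(s_{h+1},\pi_E)}
\]
for all $(s_h,a_h)$. Taking this as the definition of $r^*$ proves the converse. Summing over $h$ gives the formula for $R$. Since $\ip{\theta^*}{\phi(s_0,\pi_E)}$ is the teacher's value on the prompt, taking expectations gives the formula for the gap.
\end{proof}

In particular, $|R(\tau)-R(\tau')|\le2$ for two responses to one prompt.

\begin{lemma}[\bf Students Are Nearly Greedy]\label{lem:greedy}
Let $Y_w(\tau)=\sum_h\big(\max_a\ip{w}{\phi(s_h,a)}-\ip{w}{\phi(s_h,a_h)}\big)\ge0$. Then $\ip{w}{\psi(\tau)}\le Y_w(\tau)$ and $\E_{\pi_w}Y_w\le\Lambda$. Hence $\ip{w}{\Psi(w)}\le\Lambda$. Moreover, $\Psi$ is $1$-Lipschitz.
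\end{lemma}

\begin{proof}
The first claim holds because an average is at most a maximum. At a state $s$, the quantity $\ip{w}{\phi(s,\pi_w)}$ equals $\ln\sum_a e^{\ip{w}{\phi(s,a)}}$ minus the entropy of $\pi_w(\cdot\mid s)$. It is therefore at least $\max_a\ip{w}{\phi(s,a)}-\ln|\A|$. Summing over $h$ gives the second claim.

The score $\nabla_w\ln\pi_w(\tau)=\sum_h(\phi(s_h,a_h)-\phi(s_h,\pi_w))$ has norm at most $1$ by Assumption~\ref{as:bd}. The derivative of $\Psi$ in a direction $v$ is $\E_{\pi_w}[\psi(\tau)\ip{v}{\nabla_w\ln\pi_w(\tau)}]$, which has norm at most $\|v\|$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pro:exist}]
Map $w$ to the nearest point to $w+P_U\Psi(w)$ in the ball $\{w\in U:\|w\|\le\rho\}$. By Brouwer's theorem this map has a fixed point $w$. Either $P_U\Psi(w)=0$, or $\|w\|=\rho$ and $P_U\Psi(w)$ is a positive multiple of $w$. In the second case $\|P_U\Psi(w)\|=\ip{w}{\Psi(w)}/\rho\le\Lambda/\rho$.
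\end{proof}

\subsection{From Labels to Return Differences}

We use the following theorem of Huber \cite{huber}. Given $b>1$ and $\delta\in(0,1)$, there is an algorithm that, for every unknown $p\le(1-\delta)/b$, turns independent Bernoulli$(p)$ bits into one Bernoulli$(bp)$ bit. It reads at most $9.5b/\delta$ bits in expectation.

\begin{lemma}[\bf The Coin]\label{lem:coin}
For two responses to one prompt, one can sample $X\in\{\pm1\}$ with $\E X=(R(\tau)-R(\tau'))/20$ using at most $4000$ labels in expectation.
\end{lemma}

\begin{proof}
Let $p_{+1}=\sigma(R(\tau)-R(\tau'))$ and $p_{-1}=1-p_{+1}$. Both are at most $\sigma(2)<0.97/1.1$. Huber's algorithm therefore samples a Bernoulli$(1.1p_{\pm1})$ bit from at most $350$ labels in expectation.

Draw a fair sign $\varsigma$ and an integer $j\ge1$ with probability $0.1\cdot1.1^{-j}$. Sample $j$ independent Bernoulli$(1.1p_\varsigma)$ bits and one Bernoulli$(1/j)$ bit. If all are $1$, return $\varsigma$. Otherwise return a new fair sign. Then
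\[
\E X=\frac1{20}\sum_{j\ge1}\frac{p_{+1}^j-p_{-1}^j}{j}=\frac1{20}\ln\frac{p_{+1}}{p_{-1}}=\frac{R(\tau)-R(\tau')}{20}.
\]
Since $\E j=11$, the expected number of labels is at most $3850$.
\end{proof}

\subsection{A Hidden Path}

Fix $N\ge1$ and index the coordinates of $\R^{N+1}$ by $0,\dots,N$. For $t\in[0,N]$, let $\Gamma(t)$ be the probability vector with $\Gamma(t)_v=(1-|t-v|)_+$. This path visits the basis vectors $e_0,\dots,e_N$ in order and is $1$-Lipschitz in $\ell_\infty$. Set
\[
\varrho=10^{-2},\qquad\eta_0=10^{-4},\qquad
\dist(z,t)=\|z-\Gamma(t)\|_\infty,\qquad\dist(z)=\min_t\dist(z,t).
\]
Call $t$ \emph{feasible} for $z$ if $\dist(z,t)\le1/10$. For $\dist(z)\le2\varrho$, define
\[
g(z)=\max\{t-6\dist(z,t): t\text{ is feasible for }z\}.
\]
Writing $[\cdot]$ for clipping to $[0,N]$, define the probability vector
\[
\Phi(z)=\begin{cases}\Gamma([g(z)+\varrho])&\text{if }\dist(z)\le\varrho,\\ e_0&\text{otherwise.}\end{cases}
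\]
Thus $\Phi$ moves a point on the path forward, moves a point near the boundary of the surrounding tube backward, and sends all other points to the start.

\begin{lemma}[\bf Geometry of the Path]\label{lem:geom}
\leavevmode
\begin{enumerate}
\item[(a)] If $y=\alpha e_0+(1-\alpha)\Gamma(s)$ with $\alpha\in[0,1]$, and $t>s$, then $3\dist(y,t)\ge\min\{1,t-s\}$.
\item[(b)] If $\dist(z),\dist(z')\le2\varrho$ and $\|z-z'\|_\infty\le0.04$, then $|g(z)-g(z')|\le6\|z-z'\|_\infty$.
\item[(c)] If $j\ge0$ is an integer and $z_v=0$ for all $v>j$, then $\Phi(z)_v=0$ for all $v>j+1$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Write $t=i+u$ with $i$ an integer and $u\in(0,1]$. Note that $y_v\le\Gamma(s)_v$ for $v\ge1$. If $s\ge i$, coordinate $i+1$ gives $\dist(y,t)\ge t-s$. If $s<i$, then $i\ge1$, and coordinates $i+1$ and $i$ give
\[
\dist(y,t)\ge u,\qquad \dist(y,t)\ge\min\{1,i-s\}-u.
\]
Adding twice the first inequality to the second proves (a).

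(b) Let $t_0$ attain $\dist(z)$ and let $t_1$ attain $g(z)$. Then
\[
\|\Gamma(t_1)-\Gamma(t_0)\|_\infty\le\dist(z,t_1)+\dist(z)<1/3,
\]
so (a) with $\alpha=0$ gives $t_1-t_0\le3\dist(z,t_1)+3\dist(z)$. Optimality of $t_1$ gives $6\dist(z,t_1)\le t_1-t_0+6\dist(z)$. Together these imply $\dist(z,t_1)\le3\dist(z)\le0.06$. Hence $t_1$ is feasible for $z'$, and $g(z')\ge g(z)-6\|z-z'\|_\infty$. Now exchange $z$ and $z'$.

(c) We may assume $\dist(z)\le\varrho$. Let $t=i+u>j$ be feasible, with $i$ an integer and $u\in(0,1]$. Coordinate $i+1$ gives $\dist(z,t)\ge u$. If $i>j$, coordinate $i$ also gives $\dist(z,t)\ge1-u$, which contradicts feasibility. So $i=j$ and $t-6\dist(z,t)\le j$. Thus $g(z)\le j$, which proves (c).
\end{proof}

\begin{lemma}[\bf Only the End of the Path Is Stable]\label{lem:stable}
Let $Z$ be a random vector and $y=\E\Phi(Z)$. If $\|Z-y\|_\infty\le\eta_0$ almost surely, then $y_N\ge1-6\eta_0$.
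\end{lemma}

\begin{proof}
Let $\alpha=\Prob(\dist(Z)>\varrho)$. If $\alpha=1$, then $y=e_0$ and $\dist(Z)\le\eta_0$, a contradiction. So $\alpha<1$ and $\dist(y)\le\varrho+\eta_0$. Put
\[
s=[g(y)+\varrho],\qquad y'=\alpha e_0+(1-\alpha)\Gamma(s).
\]
By Lemma~\ref{lem:geom}(b), $\|\Phi(Z)-\Gamma(s)\|_\infty\le6\eta_0$ whenever $\dist(Z)\le\varrho$. Hence $\|y-y'\|_\infty\le6\eta_0$. It follows that $\dist(y')\le2\varrho$ and $|g(y)-g(y')|\le36\eta_0$.

Suppose $\alpha>0$. Then $\dist(y)\ge\varrho-\eta_0$, so $\dist(y')\ge\varrho-7\eta_0>0$. By Lemma~\ref{lem:geom}(a), every $t$ feasible for $y'$ satisfies $t\le s+3\dist(y',t)$. Hence $g(y')\le s-3\dist(y')$, and
\[
g(y)+\varrho\le s-2\varrho+57\eta_0<s.
\]
By the definition of $s$, this forces $s=0$. Then $y'=e_0$, which contradicts $\dist(y')>0$.

So $\alpha=0$ and $y'=\Gamma(s)$. Then $g(y')\ge s$, and $g(y)+\varrho\ge s+\varrho-36\eta_0>s$. This forces $s=N$, so $y_N\ge1-6\eta_0$.
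\end{proof}

We next embed the path in a cube. For $p,p'\in\R^d$, write $(p,p')=\ip{p}{p'}/d$ and $|p|=\|p\|/\sqrt d$. Let $\nu=10^{-5}$. Given $\xi_0,\dots,\xi_N\in\{\pm1\}^d$, define for $p\in[-1,1]^d$
\begin{equation}\label{eq:F}
z(p)_v=(\xi_v,p)\,\mathbf 1\{|(\xi_v,p)|>\nu\},\qquad
F(p)=\sum_{v=0}^N\Phi(z(p))_v\,\xi_v\in[-1,1]^d.
\end{equation}

\begin{lemma}[\bf Displacement]\label{lem:disp}
Suppose $|(\xi_u,\xi_v)|\le\nu$ for all $u\ne v$. Let $p\in[-1,1]^d$ satisfy $(\xi_N,p)\le1/2$, and let $\hat p$ be a random point of the cube with $\E|\hat p-p|\le\nu^2$. Then $|\E F(\hat p)-p|>\nu$.
\end{lemma}

\begin{proof}
Suppose not. The event $B=\{|\hat p-p|\le\nu\}$ has probability at least $1-\nu$, so $|\E[F(\hat p)\mid B]-p|\le3\nu$. Let $Z$ have the law of $z(\hat p)$ given $B$, and let $y=\E\Phi(Z)$. Then $\E[F(\hat p)\mid B]=\sum_vy_v\xi_v$.

Since $y$ is a probability vector, near-orthogonality gives $|(\xi_v,p)-y_v|\le4\nu$ for every $v$. Replacing $p$ by $\hat p$ and thresholding each add at most $\nu$, so $\|Z-y\|_\infty\le6\nu\le\eta_0$. Lemma~\ref{lem:stable} now gives $(\xi_N,p)\ge1-6\eta_0-4\nu>1/2$, a contradiction.
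\end{proof}

\section{Proofs for Moment Matching with Preferences}

\begin{proof}[Proof of Theorem~\ref{thm:both}]
\textbf{Step 1. The average checkpoint.}
Given the past, $\psi(\tau_t)$ has mean $\Psi(w_t)$. Lemma~\ref{lem:greedy} gives
\[
\E\|w_{t+1}\|^2\le\E\|w_t\|^2+4\Lambda\,\E\ip{w_t}{\Psi(w_t)}+4\Lambda^2\le\E\|w_t\|^2+8\Lambda^2.
\]
Since $w_{T+1}=2\Lambda\sum_t\psi(\tau_t)$, we get $\E\|\sum_t\psi(\tau_t)\|^2\le2T$. The martingale $\sum_t(\psi(\tau_t)-\Psi(w_t))$ has second moment at most $T$. With $\bar J=T^{-1}\sum_tJ(\pi_{w_t})$, it follows that
\begin{equation}\label{eq:avg}
\E\,|J(\pi_E)-\bar J|\le\E\Big\|\frac1T\sum_t\Psi(w_t)\Big\|\le\frac{\sqrt2+1}{\sqrt T}\le\frac{2.5}{\sqrt T}.
\end{equation}

\textbf{Step 2. One trial.}
Condition on the checkpoints. In a trial of $w_t$, the steps of the walk are independent signs with mean $u_t=(J(\pi_{w_t})-\bar J)/20\in[-0.1,0.1]$. These means sum to zero over $t$.

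For step mean $u$, let $\alpha(u)$ be the probability of reaching $L$, and let $\ell(u)$ be the expected duration. The gambler's ruin formula and Wald's identity give
\[
\alpha(u)=\Big(\sum_{i=0}^{L-1}\omega^i\Big)^{-1},\quad\omega=\frac{1-u}{1+u},\qquad L\alpha(u)=1+u\ell(u).
\]
Let $S_i$ be the position after $i$ steps. If $u\ge0$, then $S_i^2-i$ is a submartingale until absorption, so $\ell(u)\le L^2\alpha(u)$. If $u\le0$, the same holds for $(L-S_i)^2-i$, so $\ell(u)\le L^2-(L-1)^2\le2L$. We claim that for all $u$,
\begin{equation}\label{eq:walk}
\alpha(u)\ge u_+,\qquad\alpha(u)\ge\frac1L-2u_-,\qquad u_-\alpha(u)\le\frac1{L(L-1)}.
\end{equation}
For $u\ge0$ we have $\alpha(u)\ge1-\omega\ge u$ and $\alpha(u)\ge1/L$. For $u<0$, the second bound follows from Wald's identity and $\ell(u)\le2L$. The third follows from $\omega^i\ge1+2i|u|$.

\textbf{Step 3. Selection.}
Let $\bar\alpha=T^{-1}\sum_t\alpha(u_t)$. The averages of $(u_t)_+$ and $(u_t)_-$ are equal. Adding twice the first bound in \eqref{eq:walk} to the second therefore gives $\bar\alpha\ge1/(3L)$.

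The output equals $w_t$ with probability $\alpha(u_t)/(T\bar\alpha)$. By the third bound,
\[
\E\big(\bar J-J(\pi_{\hat w})\big)_+\le\frac{20}{L(L-1)\bar\alpha}\le\frac{60}{L-1}.
\]
Together with \eqref{eq:avg}, this is the stated inequality. By Wald's identity, the expected number of steps over all trials is at most $(2L+L^2\bar\alpha)/\bar\alpha\le7L^2$. Lemma~\ref{lem:coin} gives the bound on labels.

Finally, take $T=\lceil900/\epsilon^2\rceil$ and $L=1+\lceil720/\epsilon\rceil$, so that $\E[\Gap_+]\le\epsilon/6$. Stop with an arbitrary output if the number of labels would exceed $6\cdot28000L^2$. By Markov's inequality, a gap above $\epsilon$ and an early stop each have probability at most $1/6$. Each step of the walk uses at least one label, so the number of student responses is also $O(\epsilon^{-2})$.
\end{proof}

\section{Proofs for Moment Matching without Preferences}

\begin{proof}[Proof of Theorem~\ref{thm:search}]
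Let $k_*=\min\{d,K\}$. There are at most $k_*+1$ rounds, because $v_k=0$ once $U=\R^d$. In each round $\dim U\le k_*$. The total number of net points is therefore at most
\[
P=(k_*+1)(1+2\Lambda/\eta^2)^{k_*}.
\]
Take $n_0=\lceil6P/\eta^2\rceil$. The number of queries is at most $Pn_0$, which has the stated form. By Chebyshev's inequality and a union bound, with probability at least $5/6$ every estimate satisfies $\|\hat\Psi(w)-\Psi(w)\|\le\eta$. Assume that this holds.

By Proposition~\ref{pro:exist} and the Lipschitz bound, each net contains a point with $\|P_U\Psi(w)\|\le2\eta$. Hence $\|P_U\hat\Psi(w_k)\|\le3\eta$ and $\|\Psi(w_k)-v_k\|\le4\eta$. This gives
\[
\Gap(\pi_{w_k})\le\ip{\theta^*}{v_k}+\epsilon/2.
\]
If $v_k=0$, we are done. Otherwise the $v_k$ are orthogonal and have norm at most $1$, so $\sum_k\ip{\theta^*}{v_k}^2\le1$. At most $4/\epsilon^2\le K/6$ indices can then have gap above $\epsilon$. The total failure probability is at most $1/3$.
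\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:brouwer}]
\textbf{Step 1. The instance.}
Let $M=9\nu^{-4}$, an absolute constant, and let $N=qM+1$. Tokens are signs. A response consists of a token $a_0$ followed by $M$ blocks of $d$ tokens, so $H=Md+1$.

The features vanish at the first token, and everywhere after $a_0=+1$. After $a_0=-1$, a token $a$ in position $i$ of any block has feature $ae_i/(2M\sqrt d)$. Each coordinate of the sum in Assumption~\ref{as:bd} is at most $1/\sqrt d$ in absolute value, so the assumption holds.

Draw $\xi_0,\dots,\xi_N$ independently and uniformly from $\{\pm1\}^d$, and define $F$ by \eqref{eq:F}. The teacher chooses $a_0=+1$, and on that branch it always chooses $+1$. Black-box queries therefore carry no information. On the other branch, let $\hat p_j$ be the average of the first $j$ blocks, with $\hat p_0=0$. In position $i$ of block $j+1$, the teacher's token has mean $F(\hat p_j)_i$.

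Independently, draw $\theta^*$ uniformly from the sphere of radius $\beta\sqrt d\le1$, where $\beta=(d+100m)^{-1/2}$. Take the reward given by Proposition~\ref{pro:pdl}.

\textbf{Step 2. The moment error of a student.}
The student $\pi_w$ chooses $a_0$ uniformly. After $a_0=-1$, its tokens are independent, with mean $p_i=\tanh(w_i/(2M\sqrt d))$ in position $i$ of each block. Let $\hat p=\hat p_j$ for a uniform $j\in\{0,\dots,M-1\}$, conditioned on $a_0=-1$. Then
\[
\Psi(w)=\frac{\E F(\hat p)-p}{4\sqrt d},\qquad
\E|\hat p-p|\le\frac1M\Big(1+\sum_{j=1}^{M-1}j^{-1/2}\Big)\le\frac3{\sqrt M}=\nu^2.
\]
By Lemma~\ref{lem:disp}, if the $\xi_v$ are nearly orthogonal and $(\xi_N,p)\le1/2$, then $\|\Psi(w)\|>\nu/4$.

\textbf{Step 3. The learner does not reach the end of the path.}
Let $\Prob_0$ be the experiment in which all labels are replaced by fair coins. A white-box query can be answered with at most $M$ evaluations of $F$, so there are at most $N-1$ evaluations in total.

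Consider a simulation of $\Prob_0$ that answers the $i$th evaluation after setting $z_v=0$ for all $v\ge i$. By Lemma~\ref{lem:geom}(c), this answer depends on the hidden vectors only through $\xi_0,\dots,\xi_i$. Hence the $i$th evaluation point $p^{(i)}$ is independent of every $\xi_v$ with $v\ge i$. The vector $p$ of the output student is likewise independent of $\xi_N$.

For any point $p'$ of the cube that is independent of $\xi_v$, Hoeffding's inequality gives $\Prob(|(\xi_v,p')|>\nu)\le2e^{-\nu^2d/2}$. So, except with probability $4(N+1)^2e^{-\nu^2d/2}$, all of the following hold:
\[
|(\xi_v,p^{(i)})|\le\nu\ \ (v\ge i),\qquad|(\xi_u,\xi_v)|\le\nu\ \ (u\ne v),\qquad|(\xi_N,p)|\le\nu.
\]
The exceptional probability is at most $0.01$ when $d\ge C\ln(q+2)$. On this event, induction on $i$ shows that the simulation agrees with $\Prob_0$. By Step 2,
\[
\Prob_0\big(\|\Psi(\hat w)\|>\nu/4\big)\ge0.99.
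\]

\textbf{Step 4. The moment error has the wrong sign.}
Under $\Prob_0$, the vector $\theta^*$ is independent of the $\xi_v$ and of the whole interaction. For a fixed unit vector $v$ and $d\ge3$, the variable $\ip{\theta^*}{v}/\beta$ is symmetric, with density at most
\[
\frac{\Gamma_{\rm E}(d/2)}{\sqrt{\pi d}\;\Gamma_{\rm E}((d-1)/2)}\le\frac1{\sqrt{2\pi}}<0.4,
\]
where $\Gamma_{\rm E}$ is Euler's gamma function. It therefore exceeds $1/10$ with probability at least $0.46$. Hence
\[
\Prob_0\big(\ip{\theta^*}{\Psi(\hat w)}>\beta\nu/40\big)\ge0.99\cdot0.46>0.45.
\]

\textbf{Step 5. The labels change little.}
Let $\Prob_1$ be the true experiment. Its $i$th label has mean $\sigma(G_i)$, where $G_i=\ip{\theta^*}{\psi(\tau_i')-\psi(\tau_i)}$. Since $\E[\theta^*\theta^{*\top}]=\beta^2I$, independence under $\Prob_0$ gives $\E_0G_i^2\le4\beta^2$. The two experiments differ only in their labels. Applying the chain rule to the joint law of the hidden variables and the interaction gives
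\[
\mathrm{KL}(\Prob_0\,\|\,\Prob_1)=\sum_i\E_0\ln\cosh(G_i/2)\le\sum_i\frac{\E_0G_i^2}8\le\frac{m\beta^2}2\le\frac1{200}.
\]
By Pinsker's inequality, their total variation distance is at most $0.05$. So under $\Prob_1$, with probability at least $0.4$,
\[
\Gap(\pi_{\hat w})>\frac{\beta\nu}{40}\ge\frac{\nu}{400\sqrt{d+m}}.
\]
The same probability bound then holds for some fixed choice of $\xi_0,\dots,\xi_N$ and $\theta^*$.
\end{proof}

\section{Proofs for Preferences with Few White-Box Queries}

\begin{proof}[Proof of Theorem~\ref{thm:needle}]
\textbf{Step 1. The instance.}
Set
\[
K=100(q+1),\qquad D=\lceil512\ln(50(n+100))\rceil,\qquad\lambda=\frac1{8\sqrt K}.
\]
There are $K$ prompt types with $100(n+1)$ prompts of each type, and $d_0$ is uniform. A response is $(a_0,\mathbf a,b)$ with $a_0,b\in\{\pm1\}$ and $\mathbf a\in\{\pm1\}^D$. In this proof, $(\cdot,\cdot)$ is the inner product on $\R^D$ divided by $D$.

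The first token has zero features. For a prompt of type $j$, the $i$th token $a$ of $\mathbf a$ has feature $ae_{j,i}/(4\sqrt D)$. The last token has feature $be_0/4$. Thus $H=D+2$ and $d=KD+1$, and the sum in Assumption~\ref{as:bd} has squared norm at most $1/2$.

Draw independent uniform keys $\kappa_j\in\{\pm1\}^D$ for the types, and independent uniform signs $\zeta_x$ for the prompts. Let $\theta^*_{j,i}=4\lambda\kappa_{j,i}/\sqrt D$ and $\theta^*_0=\lambda/2$, so that $\|\theta^*\|\le1$. On a prompt $x$ of type $j$, the teacher acts as follows.
\begin{itemize}
\item It chooses $a_0=\zeta_x$.
\item After $a_0=\zeta_x$, it chooses $+1$ in every position of $\mathbf a$. On this branch put $y=(\kappa_j,\mathbf a-\mathbf 1)$.
\item After $a_0\ne\zeta_x$, it chooses $\kappa_{j,i}$ in position $i$. On this branch put $y=(\kappa_j,\mathbf a)$.
\item Its last token has mean $\mathrm{clip}(8y)$, where clipping is to $[-1,1]$.
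\end{itemize}
Proposition~\ref{pro:pdl} gives $J(\pi_E)=0$ and
\begin{equation}\label{eq:needle}
R(\tau)/\lambda=-\mathbf 1\{a_0\ne\zeta_x\}+b/8+\chi(y),\qquad\chi(y)=y-\mathrm{clip}(8y)/8.
\end{equation}

Call a response a \emph{hit} if $|(\kappa_j,\mathbf a)|>1/16$ or $|(\kappa_j,\mathbf 1)|>1/16$. Always $|\chi(y)|\le2$, and $\chi(y)=0$ unless the response is a hit. By Hoeffding's inequality, a response chosen independently of its key is a hit with probability at most $\mu=4e^{-D/512}$. Our choice of $D$ gives $(n+100)\mu\le0.08$.

\textbf{Step 2. Most keys stay hidden.}
Reveal $\zeta_x$ whenever the learner uses the prompt $x$. Reveal $\kappa_j$ whenever it makes a white-box query of type $j$. These values determine the answers to white-box queries.

The teacher's own response is $(\zeta_x,\mathbf 1,b)$ with $b$ uniform. So a black-box query, including its token probabilities, reveals nothing beyond $\zeta_x$.

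Consider a simulation that evaluates $R$ with $\chi=0$ on every type whose key is not yet revealed. In the simulation, the unrevealed keys and signs remain independent and uniform given the interaction. The simulation therefore differs from the true experiment with probability at most $n\mu$.

\textbf{Step 3. The output.}
Condition on the simulated interaction, which fixes $\hat\pi$. By \eqref{eq:needle},
\[
\Gap(\hat\pi)/\lambda\ge\Prob_{\hat\pi}(a_0\ne\zeta_x)-1/8-2\,\Prob_{\hat\pi}(\text{hit}).
\]
Revealed types have total probability at most $0.01$. Hits on the other types have expected probability at most $\mu$. By Markov's inequality, $\Prob_{\hat\pi}(\text{hit})\le0.02$ except with probability $100\mu$.

The quantity $\Prob_{\hat\pi}(a_0\ne\zeta_x)$ is an average of independent terms in $[0,1]$, one for each of the $10^4(q+1)(n+1)$ prompts. All but at most $q+n$ of these terms have mean $1/2$. The average thus has mean at least $0.495$ and variance at most $1/40000$. By Chebyshev's inequality, it is at least $0.45$ except with probability $0.013$.

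Altogether, in the true experiment, except with probability $(n+100)\mu+0.013<0.1$,
\[
\Gap(\hat\pi)\ge0.285\lambda>\frac1{320\sqrt{q+1}}.
\]
Averaging fixes the keys and signs.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cut}]
Take
\[
k_0=\lceil3d\ln(8/\epsilon)\rceil,\qquad n_1=\lceil3\epsilon^{-1}\ln(10k_0)\rceil,\qquad
n_2=\lceil C\epsilon^{-2}\ln(40k_0n_1)\rceil,\qquad\beta=100\Lambda k_0n_1/\epsilon.
\]
Let $G(\tau)=\ip{\theta^*}{\psi(\tau)}\le1$. By Proposition~\ref{pro:pdl} and Lemma~\ref{lem:coin}, $\hat G(\tau)$ is an unbiased estimate of $G(\tau)$.

\textbf{Step 1. Three likely events.}
First, by Hoeffding's inequality, all estimates are within $\epsilon/8$ of their means, except with probability $0.05$.

Second, Lemma~\ref{lem:greedy} and Markov's inequality show that a response sampled in round $k$ has $\ip{\theta_k}{\psi(\tau)}>\epsilon/8$ with probability at most $8\Lambda/(\beta\epsilon)$. Except with probability $0.08$, this happens for no sampled response.

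Third, a student with gap above $\epsilon$ has $G(\tau)>5\epsilon/8$ with probability at least $3\epsilon/8$. Except with probability $k_0e^{-3\epsilon n_1/8}\le0.1$, every round with such a student samples such a response.

\textbf{Step 2. Correctness and number of cuts.}
Assume all three events. By the first and third, the algorithm stops only at a student with gap at most $\epsilon$. A queried response has $G(\tau)>3\epsilon/8$. So every $\theta$ within $\epsilon/4$ of $\theta^*$ satisfies
\[
\ip{\theta}{\psi(\tau)}>\epsilon/8\ge\ip{\theta_k}{\psi(\tau)}
\]
and survives the cut.

Gr\"unbaum's theorem \cite{grunbaum} states that a halfspace whose boundary passes through the centroid of a convex body contains at most a $1-1/e$ fraction of its volume. The surviving ball has an $(\epsilon/8)^d$ fraction of the initial volume. Since $-\ln(1-1/e)>1/3$, there are fewer than $k_0$ cuts, and the algorithm stops within $k_0$ rounds.

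It makes at most $k_0n_1n_2=\widetilde O(d/\epsilon^3)$ black-box queries. Capping the labels at $40000k_0n_1n_2$ adds at most $0.1$ to the failure probability, for a total of $0.33$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:law}]
In part 1, one of the two summands is at least $C\epsilon^{-2}/2$. Apply Theorem~\ref{thm:both} if it is $m$, and Theorem~\ref{thm:search} otherwise.

In part 2, if $q\le c\epsilon^{-2}$, apply Theorem~\ref{thm:needle} with $n+2m$ in place of $n$. Otherwise apply Theorem~\ref{thm:brouwer} with $d=\lceil C\ln(q+2)\rceil$. For small enough $c$, the gap exceeds $\epsilon$ with probability more than $1/3$ in both cases, and $d$ and $H$ satisfy the stated bound.
\end{proof}

\end{document}
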